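# Following Pointers: A Short Proof that Value Elimination can be Exponentially Better

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the separation theorem of Bacchus, Dalmao and Pitassi: backtracking with a dynamic variable ordering can be exponentially faster than variable elimination, recursive conditioning and jointree algorithms, whatever ordering these use. The proof rests on one explicit family of Bayesian networks and one observation about the variable that an ordering puts last. It has three further features: (1) the upper bound improves from $n^{O(\log n)}$ to polynomial; (2) the lower bound improves from $2^{n^{1/4}}$ to $2^{\Omega(\sqrt n\log n)}$; and (3) the lower bound also holds for statically ordered value elimination with caching and nogood recording, so the speedup is due to the dynamic ordering.

## 1 Introduction

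Value elimination (Bacchus, Dalmao, & Pitassi 2003a) is a backtracking algorithm for Bayesian inference that may order the variables differently on each branch. Theorem 4 of that paper shows what this freedom is worth. On a certain class of problems value elimination takes time $n^{O(\log n)}$, while variable elimination, recursive conditioning and jointree algorithms need time $2^{n^{1/4}}$ under every ordering. The authors add that their simplest search procedure, **Prob-BT**, already attains the upper bound, and that no static ordering does. We prove all of these statements.

The original proof (Bacchus, Dalmao, & Pitassi 2003b; 2009) uses the string of pearls formulas. These were shown to be hard for ordered resolution by Bonet *et al.* (2000), and to have quasipolynomial tree-like refutations by Johannsen (2001). That route needs the quasipolynomial refutation, a lower bound for these formulas under every ordering, and a transfer to the inference algorithms. Later separations concern related models. Janota (2016) treats partially ordered resolution. Buss *et al.* (2020) separate tree-like resolution from certain OBDD proof systems. Calí and Razgon (2025) separate dynamic from static orderings for compiled representations, where the dynamic side is a DAG rather than a search tree.

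Our networks replace the string of pearls by two pointers. One variable names a second, the second names a third, and the third is contradictory whatever its value. A dynamic search follows the pointers and is finished in three steps. A static ordering has to put some variable last, and the first pointer can name that variable. All possible targets of the second pointer are then assigned before we know which one matters.

Several ingredients are borrowed. Double addressing is the idea behind the indirect storage access function, which has small decision trees and no small OBDDs (Breitbart, Hunt, & Rosenkrantz 1995; Wegener 2000). Selector variables that defeat every ordering appear in Segerlind (2007) and Buss *et al.* (2018). It is also standard that a clique in the moral graph forces a large table, and that search can sometimes avoid such a table by exploiting zeros. What we contribute is a construction on which these ideas give the whole theorem by inspection.

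We first describe the networks, and then analyze each algorithm on them. This completes the proof. An independent final part carries the idea over to Boolean formulas, the setting of the original argument.

## 2 The Pointer Networks

We begin by recalling the search algorithms. Evidence is assigned before an algorithm starts, and the remaining variables are called *hidden*.

**Prob-BT** chooses an unassigned variable and tries each of its values. For each value it multiplies together the conditional probability tables (CPTs) that have just become fully instantiated, and it recurses only if the product is nonzero. The ordering is *static* if the variables are chosen in the same order on every branch. Value elimination adds two devices.

* **Factors.** The sum computed for a variable is cached with a dependency set, which includes the assignments to the other variables of the CPTs evaluated for it. The sum is passed up to the deepest assignment in this set, and can be reused where the set recurs.
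* **Nogoods.** A *base nogood* is a set of assignments that forces some CPT to zero. If each value $d$ of the current variable $W$ is rejected because of a nogood $N_d$ containing $W=d$, the algorithm *learns* the nogood $\bigcup_d (N_d\setminus\{W=d\})$. Any node containing a base or learned nogood may be skipped. This includes the nodes skipped by intelligent backtracking.

As in the original comparison of these algorithms, we leave out the optional extensions for context specific structure. We do allow base nogoods to be as small as possible.

### 2.1 The Construction

Fix $k\ge3$. The network $B_k$ has hidden variables $X_0,X_1,\dots,X_k$, each with domain $\{\pm1,\dots,\pm k\}$. A positive value $j$ should be read as a pointer to $X_j$. Below, $i$ and $j$ range over $1,\dots,k$.

* $X_0$ is uniform.
* $X_j$ has the single parent $X_0$. It equals $X_0$ if $X_0<0$, is uniform on the positive values if $X_0=j$, and is uniform on all values otherwise.
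* For each $i,j$ and $b\in\{0,1\}$, a binary variable $E_{ijb}$ has parents $X_i$ and $X_j$ (one parent if $i=j$). It is false exactly when $X_i=j$ and $X_j\equiv b \pmod 2$.

The evidence is that every $E_{ijb}$ is true, and the query variable is $X_0$. The evidence has positive probability, as it holds whenever $X_0<0$. The network has $n=2k^2+k+1$ variables and $m=\Theta(k^4)$ table entries. Given the evidence, its zero entries are exactly the following:

* **(Z1)** the CPT of $X_j$, when $X_0<0$ and $X_j\ne X_0$;
* **(Z2)** the CPT of $X_j$, when $X_0=j$ and $X_j<0$;
* **(Z3)** the CPT of $E_{ijb}$, when $X_i=j$ and $X_j\equiv b\pmod 2$.

Note that *any two hidden variables share a CPT*. Hence, once value elimination evaluates the CPTs for some value of a variable, that variable's dependency set contains the entire branch above it. The resulting factor is passed up just one level and is never reused, since a depth-first search does not return to a finished branch. If nogoods reject all values before any CPT is evaluated, the result is simply a learned nogood. Thus on $B_k$, under any ordering, value elimination explores the same tree as **Prob-BT**, minus the nodes removed by nogoods.

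### 2.2 Hard Assignments

Let $V$ be a hidden variable. An assignment $\alpha$ to the other $k$ hidden variables is *hard for $V$* if either

* $V=X_0$, and the values in $\alpha$ are negative and not all equal; or
* $V=X_i$, $\alpha$ sets $X_0=i$, and its other values are negative.

There are $k^k-k$ hard assignments in the first case and $k^{k-1}$ in the second, so always at least $k^{k-1}$.

Say that a set $N$ of assignments *blocks* $V$ if $N\cup\{V=d\}$ contains a base nogood for every value $d$.

PROPOSITION 1 *If $\alpha$ is hard for $V$, then $\alpha$ blocks $V$ and no proper subset of $\alpha$ does. Moreover, $\alpha$ contains no base nogood.*

*Proof.* For each value $d$ we read off from (Z1)–(Z3) which CPTs are zero under $\alpha\cup\{V=d\}$.

1. *$d=j>0$ and $V$ is not $X_j$.* Exactly one CPT is zero. It is that of $X_j$ if $V=X_0$, and that of $E_{ijb}$ with $b\equiv\alpha(X_j)$ if $V=X_i$. Changing $X_j$ to a positive value, or respectively to the other parity, makes this CPT nonzero. So a blocking subset of $\alpha$ must contain the assignment to $X_j$.
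2. *$V=X_i$ and $d<0$.* Only the CPT of $X_i$ is zero, by (Z2). Changing $X_0$ to another positive value makes it nonzero. So a blocking subset must contain $X_0=i$.
3. *$V=X_i$ and $d=i$.* Here (Z3) applies with $j=i$.
4. *$V=X_0$ and $d<0$.* Here (Z1) applies, because $\alpha$ is not constant.

So $\alpha$ blocks $V$, and by cases 1 and 2 all of $\alpha$ is needed. Finally, a CPT has at most two hidden variables. If $\alpha$ contained a base nogood, it would contain one with at most two assignments. Since $k\ge 3$, this would be a proper subset of $\alpha$ that blocks $V$. ∎

## 3 Performance Guarantees

For the usual table-based algorithms, the lower bounds need only the fact that any two hidden variables share a CPT. Proposition 1 is used to show that the standard ways of exploiting zeros do not help.

### 3.1 Variable Elimination and Jointrees

Variable elimination (Dechter 1999) sums out one variable at a time and tabulates each new function. In its Davis–Putnam form it keeps a list of nogoods instead. The list starts with base nogoods covering all zero entries. Eliminating $V$ replaces the nogoods that mention $V$ by all consistent unions $\bigcup_d (N_d\setminus\{V=d\})$, and subsumed nogoods may be deleted.

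THEOREM 1 *On $B_k$, jointree algorithms and both forms of variable elimination take at least $k^{k-1}$ steps, for every jointree and every ordering.*

*Proof.* In a jointree, the clusters containing a given hidden variable form a subtree. These subtrees meet pairwise, so they have a common node. That cluster has at least $(2k)^{k+1}$ instantiations.

For variable elimination, let $V$ be the first hidden variable eliminated. The new function has all $k$ other hidden variables as arguments, so its table has at least $(2k)^k$ entries.

For the Davis–Putnam form, let $\alpha$ be hard for $V$. For each $d$, choose a listed nogood $N_d\subseteq\alpha\cup\{V=d\}$. It mentions $V$, since $\alpha$ contains no base nogood. The resulting union is a subset of $\alpha$ that blocks $V$, so it equals $\alpha$. No smaller nogood subsumes it, because every nogood on the new list blocks $V$. Thus the new list contains every hard assignment. ∎

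### 3.2 Recursive Conditioning

Recursive conditioning (Darwiche 2001) follows a d-tree, or branch decomposition, which is a binary tree with the CPTs at its leaves. At each node it loops over the instantiations of the unassigned variables shared by the two subtrees, and multiplies the values of the subtrees. The cache at a node is indexed by the already assigned variables that occur below it.

THEOREM 2 *On $B_k$, recursive conditioning takes at least $k^{k-1}$ steps for every d-tree, even with full caching, and even if it skips a subtree whose sibling has evaluated to zero.*

*Proof.* A hidden variable $X$ is instantiated at the lowest common ancestor $t(X)$ of the CPTs containing it. (If the query variable is instantiated in advance, take $t(X_0)$ to be the root.) Any two of these nodes lie above a common leaf, so all of them lie on one path from the root. Choose $V$ with $t(V)$ deepest, and end the path there.

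All CPTs containing $V$ lie below $t(V)$, so every hidden variable occurs below every node of the path. The cache index at such a node is therefore the whole current assignment, and there are no cache hits on the path.

A subtree hanging off the path above $t(V)$ does not mention $V$, and its variables are all assigned when it is called. By Proposition 1 its value is nonzero under each assignment $\alpha$ that is hard for $V$. So nothing is skipped on the way to $\alpha$, and the loop at $t(V)$ generates an extension of every such $\alpha$. ∎

### 3.3 Value Elimination with a Static Ordering

THEOREM 3 *On $B_k$, value elimination takes at least $k^{k-1}$ steps under every static ordering, even with nogood recording.*

*Proof.* Let $V$ be the last hidden variable in the ordering. Recall that factors save no work on $B_k$. Nogoods only remove nodes, so it suffices to treat the algorithm that records them. We show that it learns every $\alpha$ that is hard for $V$.

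Some nogood contained in $\alpha$ is learned. Otherwise, since $\alpha$ contains no base nogood, the search would reach $\alpha$. There it would reject every value of $V$ and learn such a nogood after all.

Let $N\subseteq\alpha$ be the first one learned, say at the variable $W$. If $W\neq V$, then the nogood used for the value $\alpha(W)$ is also contained in $\alpha$. It is not a base nogood, so it was learned earlier, a contradiction. Hence $W=V$.

A learned nogood mentions only variables preceding the one at which it was learned, so it never mentions $V$. The nogoods used to form $N$ are therefore base nogoods. Thus $N$ blocks $V$, and $N=\alpha$ by Proposition 1. ∎

### 3.4 A Dynamic Ordering is Exponentially Better

THEOREM 4 *On the networks $B_k$, with a dynamic ordering, **Prob-BT** computes the posterior of $X_0$ in $O(n^2)$ operations, and value elimination does so in time $n^{O(1)}$. Variable elimination, recursive conditioning, jointree algorithms and statically ordered value elimination all require time $2^{\Omega(\sqrt n\log n)}$, for every ordering, d-tree or jointree.*

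*Proof.* The lower bound is Theorems 1–3, since $k=\Theta(\sqrt n)$. For the upper bound, branch on $X_0$ first.

* If $X_0<0$, branch on $X_1,\dots,X_k$ in turn. By (Z1), only one value of each survives.
* If $X_0=i>0$, branch on $X_i$. Its negative values fail by (Z2), and the value $i$ fails by (Z3). Under any other value $X_i=j$, branch on $X_j$. All its values fail by (Z3).

This makes $O(k^2)$ recursive calls. Each tries at most $2k$ values, and each value involves $O(k)$ CPTs. The total is $O(k^4)=O(n^2)$ operations.

Value elimination makes a subset of the same calls. It stores $O(k^2)$ factors and nogoods, so its bookkeeping is polynomial as well. ∎

The original bounds also follow if size is measured by the number $m$ of table entries. **Prob-BT** takes $O(m)$ operations, and the lower bound is $k^{k-1}=2^{\Omega(m^{1/4}\log m)}$.

## 4 Boolean Formulas

Nothing above depends on this section. Its purpose is to show that pointers also replace the string of pearls in the propositional setting, where an ordering may interleave the bits of different pointers.

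Given a variable ordering, we consider two static methods.

* *Ordered resolution* resolves on variables in the reverse of the ordering, along every path from an input clause. Its cost is the number of clauses.
* *Static search with formula caching* marks sets of clauses as refuted, starting with the set containing only the empty clause. A set may be marked if it has a marked subset, or if both restrictions on its earliest variable are marked. The first rule covers conflicts, cache hits and unsatisfiable components. The cost is the number of marked sets.

THEOREM 5 *For $k=2^\ell\geq 2$ there is an unsatisfiable CNF formula $F$, with $O(k\log k)$ variables and at most $3k^3$ clauses, that DPLL refutes with $O(k^3)$ nodes. Both static methods have cost at least $2^{k-1}$ on $F$ under every ordering.*

*Proof.* Take a block $S$ of $\ell$ bits, and blocks $Y_1,\dots,Y_k$, each with $\ell$ address bits and one spare bit. Read $\ell$ bits as a number in $\{1,\dots,k\}$. Let $T$ be the following decision tree. It reads $S$, obtaining $i$, and then the address in $Y_i$, obtaining $j$. If $j\ne i$ it reads all of $Y_j$, and if $Y_j$ has odd parity it then reads the spare bit of $Y_i$.

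The formula $F$ has one clause for each of the at most $3k^3$ leaves, negating the path to that leaf. Every complete assignment falsifies exactly one clause, and DPLL refutes $F$ by following $T$.

Fix an ordering, and let $L$ be its shortest suffix containing a whole block $Y_i$. Each other block $Y_j$ has a bit $y_j$ outside $L$. Let $A$ consist of the $2^{k-1}$ assignments to the variables outside $L$ that agree with $S=i$, are arbitrary on the $y_j$, and are zero elsewhere. Write $F|_\alpha$ for the set of clauses remaining after restriction by $\alpha$.

*For distinct $\alpha,\alpha'\in A$, the set $F|_\alpha\cap F|_{\alpha'}$ is satisfiable.* Suppose they differ on $y_j$. Choose an assignment $\beta$ to $L$ that agrees with $S=i$ and gives $Y_i$ the address $j$. It falsifies exactly one clause of $F|_\alpha$ and exactly one of $F|_{\alpha'}$. The two parities of $Y_j$ differ, so just one of these clauses mentions the spare bit of $Y_i$. The clauses are therefore different, and $\beta$ satisfies the intersection.

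It remains to find, for each $\alpha\in A$, a clause or marked set that determines an unsatisfiable subset of $F|_\alpha$. By the claim, no such object can serve two members of $A$.

In an ordered refutation, walk back from the empty clause. As long as the variable resolved on is outside $L$, move to the premise falsified by $\alpha$. We arrive at a clause $C$ that is falsified by $\alpha$ and derived by resolving only on variables of $L$. Each input clause used for $C$ has its literals outside $L$ contained in $C$. Deleting these literals from those input clauses gives an unsatisfiable subset of $F|_\alpha$.

In a static search, walk back from $F$ through the marking steps, at each branching taking the value given by $\alpha$. Stop at the first set $G$ having no variable outside $L$. Until then every branching variable is outside $L$, and every step preserves $G|_\alpha\subseteq F|_\alpha$. The final $G$ is thus an unsatisfiable subset of $F|_\alpha$. ∎

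## 5 Conclusions

The exponential advantage of dynamic orderings in Bayesian inference can be seen on networks whose contradictions lie three assignments deep. The lower bound requires looking only at the variable that a static algorithm instantiates last. It applies to the algorithms as described here. We make no claim about variants that depart from their ordering, for example to instantiate forced variables early, or that represent functions by decision diagrams.
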